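# Maximal Flexibility of Energy-Constrained Resources with Load-Dependent Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a fleet of discharge-only devices that must follow a power request without knowing its future. When efficiencies are constant, a feedback policy is known to maximise the set of requests that can still be met. We allow the output of each device to be any non-decreasing concave function of its drain rate, other than an unlimited linear one. We prove that a fleet of two or more such devices has a maximal policy from every state if and only if its curves belong to one of three explicit families, and we give the policies. The known theorem is a boundary case of the first family. We then treat power-limited devices whose efficiency falls by at most a factor $\kappa$ between idle and full load. Over fleets of all sizes, the worst-case factor of flexibility lost for want of foresight is $1+\Theta(\ln(1+\ln\kappa))$, and it is asymptotic to $\ln\ln\kappa$ as $\kappa\to\infty$.

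## I. Introduction

### A. Background

An aggregator covering a supply shortfall must divide each power request among its devices before it learns the next one. Evans, Angeli and Tindemans [1] showed that this ignorance can be harmless. For discharge-only devices with constant efficiencies and fixed power ratings, using the devices with the longest time-to-go first leaves a set of feasible future requests that contains the set left by any other dispatch.

The same rule was found by Nash and Weber [2] for reservoirs (see [6]) and by Cruise and Zachary [3]. It also minimises unserved energy [3], [4], and the set of feasible requests has an explicit description [3], [5]. Later work covers cross-charging and recharging [6], recovery guarantees [7] and partial availability [8]. In these models efficiency does not depend on load. Load-dependent losses have been treated through nonlinear optimisation of battery lifetime [9] and through instantaneous loss minimisation [10]. We know of no earlier work that determines when the guarantee of [1] survives such losses, or how much of it is lost otherwise.

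We answer both questions for concave output curves.

1. Theorem III.4 lists exactly the fleets for which the conclusion of [1, Theorem III.7] holds from every state. The list strictly contains the model of [1].
2. Theorem III.9 gives a scaled form of that conclusion for all power-limited fleets with bounded efficiency spread. The factor is independent of the number of devices and of the horizon. It equals one for constant efficiencies, and we prove lower bounds of matching order.

Several tools are borrowed. Our sufficiency proof builds on the order preservation observed in [1]. The approximate policy uses the exponential prices of Aspnes *et al.* [11], which by themselves give a factor logarithmic in the number of devices. We remove that dependence using weights akin to the sensitivities of Langberg and Schulman [12], and shifted partitions as in Hochbaum and Maass [13]. The asymptotic lower bound encodes an adversary of the kind used by Azar, Naor and Rom [14] in a single scalar request.

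Section II sets up the model and Section III states the results, whose proofs are in the Appendix. Section IV interprets them, Section V works through an example, and Section VI concludes.

## II. Problem Formulation

### A. Assumptions

1. The aggregator knows the initial energy and the output curve of every device.
2. Devices only discharge, and their outputs add at a single bus.
3. The output of a device depends only on its present drain rate, and does so concavely.
4. Each request must be met as it arrives, with no forecast.

### B. Motivation

Resistive losses and the rate-capacity effect make a battery less efficient as its load rises. The aggregator then has two aims. Spreading the load saves energy, whereas resting the devices with a short time-to-go preserves power for a later peak. With constant efficiencies the first aim is absent. We ask when the two can be reconciled without knowing which will matter.

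### C. Mathematical formulation

Device $i\in\{1,\dots,n\}$ starts with stored energy $E_i\ge0$. When drained at rate $v_i\ge0$ it obeys $\dot E_i(t)=-v_i(t)$ and delivers power $g_i(v_i)$. Throughout, $g_i:[0,\infty)\to[0,\infty)$ is continuous, concave and non-decreasing, with $g_i(0)=0$. We also assume that $g_i$ is not linear on the whole half-line. The model of [1] is

$$g_i(v)=\min\{\eta_i v,\bar p_i\}.\tag{1}$$

**Definition II.1.** A *schedule* from state $E$ is a measurable $v:[0,\infty)\to[0,\infty)^n$ with $\int_0^\infty v_i\,dt\le E_i$ for all $i$. It *fulfils* a measurable reference $P\ge0$ if $\sum_i g_i(v_i(t))\ge P(t)$ almost everywhere. The *feasible set* $\mathcal F_E$ consists of the references that some schedule fulfils.

Surplus output can be removed by scaling $v(t)$ down, so this is equivalent to exact tracking.

**Definition II.2.** A *policy* from $E$ assigns a schedule to each $P\in\mathcal F_E$, so that for every $t$ the schedule on $[0,t)$ depends only on the reference on $[0,t)$. For $\alpha\ge1$, it is *$\alpha$-competitive* if the schedule assigned to $P$ always fulfils $P/\alpha$. It is *maximal* if it is $1$-competitive.

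**Fact II.3.** *Let $E^*(\cdot)$ be the trajectory of an $\alpha$-competitive policy for $P$, and let $\tilde E(\cdot)$ be that of any schedule fulfilling $P$ from the same state. Then*

$$\mathcal F_{E^*(t)}\supseteq\alpha^{-1}\mathcal F_{\tilde E(t)}\qquad\forall t\ge0.\tag{2}$$

Indeed, $P$ on $[0,t)$ followed by any $\hat P\in\mathcal F_{\tilde E(t)}$ is feasible. On this reference the policy reaches $E^*(t)$ and then fulfils $\hat P/\alpha$.

For $\alpha=1$, (2) is the maximisation of future flexibility proved in [1]. Conversely, a policy with the property of [1] fulfils every feasible reference, so it is maximal in our sense.

## III. Optimal Feedback Policies

### A. Exact maximality

We distinguish three types of fleet. The constants $\eta_i,b_i>0$ may differ between devices, while $\theta,\gamma,\beta$ are common to the fleet.

* **Type 1 (two slopes).** For some $\theta\in[0,1)$, the slope of $g_i$ is $\eta_i$ on $(0,b_i)$ and $\theta\eta_i$ on $(b_i,\infty)$. The case $\theta=0$ is (1).
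* **Type 2 (Peukert's law).** For some $\gamma\in(0,1)$, $g_i(v)=\eta_iv^\gamma$.
* **Type 3 (geometric slopes).** For some $\theta\in(0,1)$ and $\beta>1/\theta$, the slope of $g_i$ is $\eta_i\theta^k$ on $(b_i\beta^{k-1},b_i\beta^k)$, for every $k\in\mathbb Z$.

We call an interval of constant slope a *segment*. To *fill* it is to raise the drain rate across it. Write $x_i(t)=E_i(t)/b_i$ for the time-to-go. Each feedback law below acts on the non-empty devices, and raises their output until the request is met or no more is available.

* **Law 1.** Fill the first segments in decreasing order of $x_i$. If these do not suffice and $\theta>0$, take the remainder from the second segments of the devices with the largest $x_i$. Devices with equal $x_i$ receive equal $v_i/b_i$.
* **Law 2.** Choose $v_i$ proportional to $E_i(t)$.
* **Law 3.** Give segment $k$ of device $i$ the *priority* $x_i\beta^{-k}$. Fill segments in decreasing order of priority, with tied segments filled to equal fractions.

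Law 3 can meet any request while some device is non-empty. The output of the segments with priority at least $T$ is finite, tends to $0$ as $T\to\infty$, and tends to $\infty$ as $T\to0$.

**Lemma III.1.** *For every feasible reference, Laws 1 and 3 generate a continuous trajectory causally. Under Law 1, an inequality $x_i\ge x_j$ persists once it holds. Under Law 3, weak inequalities between priorities persist, and all initially non-empty devices become empty together, if at all.*

**Lemma III.2.** *For a fleet of Type 1, 2 or 3, the corresponding law is a maximal policy from every state.*

For the converse, let $h_i$ denote the left derivative of $g_i$ on $(0,\infty)$.

**Lemma III.3.** *Suppose that a maximal policy exists from a state in which only devices 1 and 2 hold energy, with $E_1,E_2>0$. For $T>0$ put $\lambda(T)=(h_1(E_1/T),h_2(E_2/T))$. Then no vector $(h_1(v_1),h_2(v_2))$ with $v_1,v_2>0$ is a combination, with strictly positive coefficients, of two linearly independent vectors $\lambda(T)$ and $\lambda(T')$.*

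These lemmas give our first main result.

**Theorem III.4.** *A fleet of $n\ge2$ devices, with curves as in Section II-C, has a maximal policy from every state if and only if it is of Type 1, 2 or 3. In that case the corresponding law maximises future flexibility.*

Applying the theorem to truncated references gives the following.

**Corollary III.5.** *For these fleets, the corresponding law maximises time to failure under every reference.*

### B. Power-limited devices with arbitrary concave curves

**Definition III.6.** A fleet has *spread at most $\kappa$* if each $g_i$ has a finite initial slope $\eta_i$, first attains its maximum $\bar p_i$ at a finite drain rate $b_i$, and satisfies $\bar p_i/b_i\ge\eta_i/\kappa$. We denote by $\alpha^*(\kappa)$ the infimum of those $\alpha$ for which every such fleet, of any size, has an $\alpha$-competitive policy from every state.

Spread $1$ is precisely the model (1).

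**Lemma III.7.** *For all $\kappa\ge1$ we have $\alpha^*(\kappa)\le\kappa$. Moreover, for every integer $N\ge3$,*

$$\alpha^*(\kappa)\le\frac{1+(1+1/N)\,e^{3/N}\ln\!\big(4eN^4\lceil\ln(2\kappa N^2)\rceil\big)}{1-2/N}.\tag{3}$$

**Lemma III.8.** *For all $\kappa\ge1$ we have $\alpha^*(\kappa)\ge(14\kappa-9)/(12\kappa-7)$. As $\kappa\to\infty$, we have $\alpha^*(\kappa)\ge(1-o(1))\ln\ln\kappa$.*

**Theorem III.9.** *There are absolute constants $c,C>0$ such that*

$$c\ln(1+\ln\kappa)\le\alpha^*(\kappa)-1\le C\ln(1+\ln\kappa)\qquad\forall\kappa\ge1,$$

*and*

$$\lim_{\kappa\to\infty}\frac{\alpha^*(\kappa)}{\ln\ln\kappa}=1.$$

## IV. Interpretation of the Results

The vector $\lambda(T)$ gives the marginal value of the energy in each device if the shortfall will last a further time $T$. A maximal policy needs one dispatch that is cheapest at these values for every $T$. In Type 2, the ratios of the values do not depend on $T$. In Types 1 and 3 they can vary, but never enough to reverse the merit order of two segments. Theorem III.4 shows that there is no other mechanism.

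The families beyond (1) are idealisations, since they have no hard power limit. Among power-limited fleets of two or more devices, a single device with non-constant efficiency rules out exact maximality in some state. Theorem III.9 measures the resulting loss in the inclusion (2). For small spreads, the worst-case loss is of first order in $\kappa-1$, and the rule of [1] already attains that order. For large spreads, the policy of Appendix E improves the factor $\kappa$ to about $\ln\ln\kappa$, which is asymptotically the best possible.

## V. Numerical Demonstration

Let $g_1(v)=\min\{v,1\}$ and $g_2(v)=\min\{v,\,1+\tfrac23(v-1),\,2\}$, so that the spread is $5/4$. Start from $E=(1,5)$ and request power $2$ for one hour. This is followed either by a peak of $3$ for one hour, or by a tail of $1$ for four hours. Both references are feasible.

| Dispatch in the first hour | Drain rates | Energy left | Peak sustained for | Tail sustained for |
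|---|---|---|---|---|
| Longest time-to-go first | $(0,\,2.5)$ | $(1,\,2.5)$ | 1 h | 3.5 h |
| Least instantaneous loss | $(1,\,1)$ | $(0,\,4)$ | 0 h | 4 h |

Each rule fails on one of the two references. Appendix F shows that no policy can guarantee more than $16/17$ of the requested power on both.

## VI. Conclusions and Future Work

For discharge-only devices with concave output curves, we have identified the fleets whose future flexibility can be maximised from every state without a forecast. For power-limited fleets of bounded spread, we have found the order of the unavoidable worst-case loss, together with its leading constant at large spread. The exact value of $\alpha^*(\kappa)$ for fixed $\kappa>1$ remains open. So does the case of non-concave curves, such as those produced by standby losses.

## Appendix

In Sections A, B and E, $\tilde v$ is any schedule that fulfils the reference $P$, and $\tilde E$ is its trajectory.

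### A. Proof of Lemma III.1

*Law 1.* While the ordering of the $x_i$ and the set of empty devices are fixed, the drain vector is a fixed continuous function of $P(t)$ with at most linear growth. Concavity bounds $P$ by a constant multiple of $1+\sum_i\tilde v_i$, so the drain vector is locally integrable. We integrate it until two distinct values of $x_i$ meet or one reaches zero, and then restart.

Equal values receive equal $v_i/b_i$, so they stay equal. Each restart therefore reduces the number of distinct positive values, and there are at most $n$ restarts. By continuity, the ordering cannot be reversed.

*Law 3.* Ignore initially empty devices. Call $i$ and $j$ *linked* if $x_i=\beta^mx_j$ for some integer $m$. Segment $k+m$ of $i$ is then tied with segment $k$ of $j$ for every $k$. Hence $v_i/b_i=\beta^mv_j/b_j$, and the link persists.

Call the time between the formation of successive new links a *phase*. During a phase the order of the segments is fixed, so the drain vector is a fixed continuous function of $P(t)$. For a phase starting at $t_0$, define prices

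$$\lambda_i=\eta_i\theta^{\lceil\log_\beta x_i(t_0)\rceil}>0.\tag{A.1}$$

At these prices, a unit of output from segment $k$ of device $i$ costs

$$\frac{\lambda_i}{\eta_i\theta^k}=\theta^{\lceil\log_\beta(x_i(t_0)\beta^{-k})\rceil},\tag{A.2}$$

which is a non-increasing function of its priority at $t_0$. The law thus fills the cheapest segments first, so $\lambda\cdot v\le\lambda\cdot\tilde v$ during the phase. In particular, $v$ is integrable and the trajectory is well defined.

There are at most $n$ phases. Two priorities cannot cross without creating a link, so weak inequalities persist. Each ratio $x_i/x_j$ therefore stays between two consecutive powers of $\beta$, and the devices empty together. ∎

### B. Proof of Lemma III.2

*Type 1.* Fix $t$. Let $S$ be a set of devices that are non-empty on $[0,t)$ and satisfy $x_i>x_j$ there for all $i\in S$ and $j\notin S$. Put $\lambda_i=\theta\eta_i$ for $i\in S$ and $\lambda_i=\eta_i$ otherwise. A unit of output then costs $\theta$ on the first segments of $S$ and $1$ on the other first segments. If $\theta>0$, it costs $1$ on the second segments of $S$ and $1/\theta$ on the other second segments. If $\theta=0$, second segments produce nothing.

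On $[0,t)$, Law 1 fills the first segments of $S$ before any others, and never uses a second segment outside $S$. It therefore produces its output, which is at most $P$, at least cost. Thus $\lambda\cdot v\le\lambda\cdot\tilde v$, and integration gives

$$\lambda\cdot\tilde E(t)\le\lambda\cdot E^*(t).\tag{A.3}$$

If $\theta=0$, take $S$ to be the devices that are non-empty at time $t$, as Lemma III.1 permits. The right side of (A.3) vanishes. Hence, at every time, each device that is empty under the law is also empty under $\tilde v$. The law thus has enough power to meet $P$ almost everywhere.

If $\theta>0$, the law meets $P$ until the time $t$, if any, at which the last device empties. Take $S$ to be the devices that are non-empty throughout $[0,t)$, which Lemma III.1 again permits. All prices are positive, so (A.3) gives $\tilde E(t)=0$. Hence $P=0$ almost everywhere after $t$.

*Type 2.* Assume $E\neq0$ and let $A=\sum_i\eta_iE_i^\gamma$, with all sums taken over non-empty devices. Law 2 preserves the ratios of the energies, so it sets $v_i=E_i(P/A)^{1/\gamma}$. Jensen's inequality gives

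$$\Big(\frac PA\Big)^{1/\gamma}\le\Big(\sum_i\frac{\eta_iE_i^\gamma}{A}\Big(\frac{\tilde v_i}{E_i}\Big)^{\gamma}\Big)^{1/\gamma}\le\sum_i\frac{\eta_iE_i^\gamma}{A}\,\frac{\tilde v_i}{E_i}.$$

The right side has integral at most $1$. The law therefore fulfils $P$ within the energy constraints.

*Type 3.* The law meets $P$ until the time $t$, if any, at which all devices empty. Use the prices (A.1) of the last phase before $t$. Suppose one segment has priority at least that of another at some time before $t$. By Lemma III.1 the same holds in the last phase, so by (A.2) the first segment is no more expensive. The law therefore minimises $\lambda\cdot v$ throughout $[0,t)$. So (A.3) holds, $\tilde E(t)=0$, and $P=0$ almost everywhere after $t$. ∎

### C. Proof of Lemma III.3

Suppose that $\mu=(h_1(v_1),h_2(v_2))$ is such a combination of $\lambda=\lambda(T)$ and $\lambda'=\lambda(T')$. These combinations form an open set, and each $h_i$ is left-continuous. After decreasing $v_i$ slightly, we may assume that $g_i$ is differentiable at $v_i$.

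Request $Q=g_1(v_1)+g_2(v_2)$ on $[0,\delta)$, with $\delta$ small. Let $u=u(\delta)$ be the policy's mean drain vector over this interval. By causality, $u$ does not depend on what follows. By Jensen's inequality, $g_1(u_1)+g_2(u_2)\ge Q$.

Since $\mu$ and $\lambda$ are linearly independent, some direction $y$ has $\mu\cdot y>0>\lambda\cdot y$. A small step from $v$ along $y$ gives $r\ge0$ with $g_1(r_1)+g_2(r_2)\ge Q$ and $\lambda\cdot r<\lambda\cdot v$.

Using $r$ on $[0,\delta)$ shows that it is feasible to continue with the constant request $\sum_ig_i((E_i-\delta r_i)/T)$ for a time $T$. The policy must fulfil this continuation, so Jensen's inequality gives

$$\sum_ig_i\Big(\frac{E_i-\delta u_i}{T}\Big)\ge\sum_ig_i\Big(\frac{E_i-\delta r_i}{T}\Big).$$

By concavity, the left side is at most $\sum_ig_i(E_i/T)-\delta\,\lambda\cdot u/T$. The right side equals $\sum_ig_i(E_i/T)-\delta\,\lambda\cdot r/T+o(\delta)$. Thus $\lambda\cdot u<\lambda\cdot v$ for all small $\delta$.

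The same argument gives $\lambda'\cdot u<\lambda'\cdot v$, and hence $\mu\cdot u<\mu\cdot v$. Concavity now yields $g_1(u_1)+g_2(u_2)\le Q+\mu\cdot(u-v)<Q$, a contradiction. ∎

### D. Proof of Theorem III.4

Sufficiency follows from Lemma III.2 and Fact II.3. For necessity, note that a single curve determines its type and its parameters $\theta,\gamma,\beta$. It is therefore enough to classify an arbitrary pair of devices, labelled 1 and 2. Lemma III.3 applies to this pair for all $E_1,E_2>0$.

**Case 1: some slope vanishes.** Let $b_i=\sup\{v:h_i(v)>0\}\in(0,\infty]$, and suppose that $b_2<\infty$. Take any $\rho=E_1/E_2<b_1/b_2$. Some $\lambda(T')$ is then a positive multiple of $(1,0)$. For each $v<b_2$, the positive vector $(h_1(\rho v),h_2(v))$ equals some $\lambda(T)$. Lemma III.3 therefore gives

$$\frac{h_1(v_1)}{h_2(v_2)}\le\frac{h_1(\rho v)}{h_2(v)}\qquad\forall\,v_1\in(0,b_1),\ \ v,v_2\in(0,b_2).$$

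Taking $v_1=\rho v$ shows that $h_2$ is constant on $(0,b_2)$. As $\rho$ and $v$ vary, $\rho v$ covers $(0,b_1)$, so $h_1$ is constant there. Since $g_1$ is not linear, $b_1<\infty$. The pair is of Type 1 with $\theta=0$.

**Case 2: all slopes are positive.** The functions $a_i(s)=-\ln h_i(e^s)$ are finite, non-decreasing and non-constant on $\mathbb R$. Put $\Delta_\sigma(s)=a_1(s+\sigma)-a_2(s)$. With $E_1/E_2=e^\sigma$, Lemma III.3 reads:

> (∗) No number $a_1(s_1)-a_2(s_2)$ lies strictly between two values of $\Delta_\sigma$.

In particular, each $\Delta_\sigma$ takes at most two values.

Suppose first that $a_1$ and $a_2$ are continuous. Then every $\Delta_\sigma$ is constant. Hence $a_1-a_2$ is constant, and $a_1(s+\sigma)-a_1(s)$ does not depend on $s$. By Cauchy's functional equation, both functions are affine with a common slope $1-\gamma>0$. Thus $h_i(v)$ is proportional to $v^{\gamma-1}$, and integrability at zero forces $\gamma>0$. The pair is of Type 2.

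Otherwise, let $J_i$ be the countable set of jump points of $a_i$. Call $\sigma$ *generic* if $J_1-\sigma$ and $J_2$ are disjoint. All but countably many $\sigma$ are generic. For such $\sigma$, the function $\Delta_\sigma$ jumps upwards on $J_1-\sigma$, jumps downwards on $J_2$, and is continuous elsewhere. It therefore takes exactly two values, say $r$ and $r+\omega$ with $\omega>0$. It follows that every jump of $a_1$ and of $a_2$ has size $\omega$. The sets $J_i$ are then locally finite, and the points of $J_1-\sigma$ and $J_2$ alternate.

Next, each $a_i$ is constant between its jumps. If $a_1$ were not, its range would contain a neighbourhood of some value $a_1(s_1)$. The numbers $a_1(s)-a_2(s_1-\sigma)$ would then cover a neighbourhood of $\Delta_\sigma(s_1-\sigma)\in\{r,r+\omega\}$, contradicting (∗). The same argument applies to $a_2$. Since neither function is constant, both $J_i$ are non-empty.

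Put $\theta=e^{-\omega}$. If both $J_i$ are singletons, the pair is of Type 1. Otherwise one of them, say $J_1$, has two consecutive points at some distance $B$. By alternation, $(y,y+B)$ contains exactly one point of $J_2$ for all but countably many $y$. A gap in $J_2$ shorter than $B$ would give an open set of $y$ with at least two points. A longer or unbounded gap would give an open set of $y$ with none.

So $J_2$ is a two-sided arithmetic progression of step $B$. Exchanging the two devices shows the same for $J_1$. With $\beta=e^B$, integrability of $h_i$ at zero forces $\theta\beta>1$, and the pair is of Type 3. ∎

### E. Proof of Lemma III.7

Since $g_i(v)\le\min\{\eta_iv,\bar p_i\}$, every feasible reference is also feasible for the model (1). Law 1 for that model gives a schedule with $\sum_i\eta_iv_i=P$ and $v_i\le\bar p_i/\eta_i\le b_i$. On $[0,b_i]$ we have $g_i(v)\ge\eta_iv/\kappa$, so this schedule fulfils $P/\kappa$. Hence $\alpha^*(\kappa)\le\kappa$.

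To prove (3), discard the empty devices and replace $g_i(v)$ by $g_i(E_iv)$. This preserves the spread and makes every $E_i$ equal to $1$. Set

$$\varepsilon=\frac1N,\quad \ell=\Big\lceil\ln\frac{2\kappa}{\varepsilon^2}\Big\rceil,\quad\Lambda=N\ell,\quad\zeta=e^{-3\varepsilon},\quad K=\frac1\zeta\ln\frac{4e\Lambda}{\varepsilon^3}.$$

We construct causal drain rates that deliver at least $(1-2\varepsilon)P$ and take at most $D=1+(1+\varepsilon)K$ from each device. Since $g_i(v/D)\ge g_i(v)/D$, dividing these rates by $D$ then proves (3).

**Step 1: saturated devices.** Order the devices so that $b_1\le\dots\le b_n$, and put $m_i=\sum_{j\ge i}\eta_j$. The function $G(w)=\sum_ig_i(w)$ increases strictly on $[0,b_n]$, from $0$ to $\sum_i\bar p_i$. When $P(t)=0$ we drain nothing. Otherwise we define $w=w(t)\in(0,b_n]$ by $G(w)=P(t)$. Let

$$U(w)=\{i:b_i\ge w\},\qquad R(w)=\sum_{i\in U(w)}g_i(w),\qquad z(w)=\frac{R(w)}{w}.$$

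If $i\in U(w)$, then every $j\ge i$ lies in $U(w)$ and has $g_j(w)/w\ge\eta_j/\kappa$. Hence

$$i\in U(w)\ \Longrightarrow\ z(w)\ge m_i/\kappa.\tag{A.4}$$

We run each device $i\notin U(w(t))$ at rate $b_i$. Consider any set of such times, of finite measure $\tau>0$. On it $P>G(b_i)$, while Jensen's inequality applied to $\tilde v$ bounds the mean of $P$ by $G(1/\tau)$. So $b_i\tau<1$, and this step takes at most $1$ from each device.

The power still required is $R(w(t))$. The devices outside $U(w)$ are already at their maximum, so almost everywhere

$$\sum_{i\in U(w)}g_i(\tilde v_i)\ge R(w).\tag{A.5}$$

**Step 2: a rule for one band.** Fix a band $\mathcal B=[z_0,z_0e^\Lambda)$. In Steps 2–4 we consider only times at which $z(w(t))\in\mathcal B$. Define the weights

$$s_i=\sup\{g_i(w)/R(w):\ z(w)\in\mathcal B,\ i\in U(w)\},$$

with $\sup\emptyset=0$, and write $s(S)=\sum_{i\in S}s_i$. We claim that

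$$s_i\le\eta_i/z_0,\qquad\sum_is_i\le e\Lambda.\tag{A.6}$$

The first bound follows from $g_i(w)\le\eta_iw$. For the second, the functions $q_i(w)=\mathbf 1\{w\le b_i\}\,g_i(w)/w$ are all non-increasing, and their sum is $z(w)$. On the set of $w$ with $z(w)\in[y,ey)$, we therefore have $\sum_i\sup q_i=\sup z\le ey$. This gives $\sum_i\sup(q_i/z)\le e$ on that set. The band is a union of $\Lambda$ such intervals, which proves the claim.

Let $L_i(t)$ be the total drain that the rule for this band has assigned to device $i$ by time $t$. The device is *retired* if $m_i\le\varepsilon^2z_0/2$ or $L_i(t)=K$. Let $S(t)$ be the set of retired devices. By (A.6), $s(S(0))\le\varepsilon^2/2$.

The rule uses the prices $\lambda_i=s_i\exp(\zeta\varepsilon\lfloor L_i/\varepsilon\rfloor)$. It minimises $\lambda\cdot v$ subject to

$$0\le v_i\le b_i,\qquad v_i=0\ \text{ for }i\notin U(w)\setminus S(t),\qquad\sum_ig_i(v_i)\ge(1-2\varepsilon)R(w).\tag{A.7}$$

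While $s(S(t))\le\varepsilon^2$, this compact set is non-empty: take $v_i=w$ on $U(w)\setminus S(t)$. We choose the lexicographically least minimiser, which is a Borel function of $w$. The prices and the retired set change only finitely often. The rule is therefore well defined and causal for as long as $s(S(t))\le\varepsilon^2$.

**Step 3: avoiding a set of small weight.** Fix any $S$ with $s(S)\le\varepsilon^2$. We construct rates $\hat v$, for comparison only, that satisfy (A.7) with $S$ in place of $S(t)$ and have $\int\hat v_i\,dt\le1+\varepsilon$.

Call $t$ *heavy* if $\sum_{i\in S}s_i\tilde v_i(t)>\varepsilon w(t)$. The integral of $w$ over the heavy times is at most $s(S)/\varepsilon\le\varepsilon$. For $i\in U(w)\setminus S$, put $\hat v_i=w$ at heavy times and $\hat v_i=\min\{\tilde v_i,b_i\}$ at other times. Set the remaining components to zero. The integral bound follows.

At heavy times the output is at least $(1-\varepsilon^2)R(w)$. At other times, concavity gives $g_i(\tilde v_i)\le g_i(w)(1+\tilde v_i/w)$, so

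$$\sum_{i\in S\cap U(w)}g_i(\tilde v_i)\le R(w)\sum_{i\in S}s_i\Big(1+\frac{\tilde v_i}{w}\Big)\le(\varepsilon^2+\varepsilon)R(w).$$

By (A.5), the output of $\hat v$ is again at least $(1-2\varepsilon)R(w)$.

**Step 4: the retired weight stays small.** We prove $s(S(t))\le\varepsilon^2$ by induction over the retirement times. Let $t>0$ be such a time, and let $S$ be the retired set just before it. By the induction hypothesis, Step 3 applies to $S$. The retired sets increase, so $\hat v$ satisfies (A.7) at almost every earlier time. Hence $\lambda\cdot v\le\lambda\cdot\hat v$ before $t$.

Put $\Phi=\sum_is_ie^{\zeta L_i}$. Each $L_i$ is non-decreasing, and $\lambda_i\le s_ie^{\zeta L_i}\le e^\varepsilon\lambda_i$. Therefore

$$\Phi(t)-\Phi(0)\le\zeta e^\varepsilon\!\int_0^t\lambda\cdot v\le\zeta e^\varepsilon\!\int_0^t\lambda\cdot\hat v\le\zeta e^\varepsilon(1+\varepsilon)\Phi(t)\le e^{-\varepsilon}\Phi(t).$$

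Using (A.6) and $1-e^{-\varepsilon}\ge\varepsilon/2$, we obtain $\Phi(t)\le2e\Lambda/\varepsilon$. The devices with $L_i(t)=K$ thus have total weight at most $e^{-\zeta K}\cdot2e\Lambda/\varepsilon=\varepsilon^2/2$. Adding $s(S(0))$ completes the induction.

The rule therefore always delivers at least $(1-2\varepsilon)R(w)$ in its band, and assigns at most $K$ to each device.

**Step 5: combining bands.** The rule for $\mathcal B$ can use device $i$ only if $\mathcal B$ meets

$$W_i=[\,m_i/\kappa,\ 2m_i/\varepsilon^2\,).$$

This follows from (A.4) and the condition for initial retirement.

For $j=0,\dots,N-1$, partition $(0,\infty)$ into bands whose endpoints have logarithms in $\ell(j+N\mathbb Z)$. The half-open interval $\ln W_i$ has length at most $\ell$, so it contains at most one multiple of $\ell$. Hence $W_i$ meets at most $N+1$ bands across all $N$ partitions.

Simulate the rule of every band, each with its own counters $L_i$. At each time, apply to $U(w)$ the average of the $N$ vectors proposed by the bands containing $z(w)$. By concavity, this delivers at least $(1-2\varepsilon)R(w)$. It takes at most $(N+1)K/N=(1+\varepsilon)K$ from any device. Together with Step 1, the output is at least $(1-2\varepsilon)P$ and each total drain is at most $D$. ∎

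### F. Proof of Lemma III.8

*The first bound.* Take $E=(1,4\kappa)$ and

$$g_1(v)=\min\{v,1\},\qquad g_2(v)=\min\Big\{v,\ 1+\frac{v-1}{2\kappa-1},\ 2\Big\}.$$

The spread is $\kappa$. Request $2$ on $[0,1)$. A continuation at level $3$ for time $1$ is feasible, using the drain rates $(0,2\kappa)$ on $[0,1)$. A continuation at level $1$ for time $4\kappa-1$ is also feasible, using $(1,1)$ on $[0,1)$.

Let an $\alpha$-competitive policy drain the amounts $y_1,y_2$ on $[0,1)$, and put $a=1/\alpha$. The first continuation requires $1-y_1\ge3a-2$. Device 2 must deliver energy at least $2a-y_1$ on $[0,1)$, so $y_2\ge1+(2\kappa-1)(2a-y_1-1)$. Together these give

$$y_1+y_2\ge2a+(2\kappa-2)(5a-4).$$

The second continuation requires $y_1+y_2+a(4\kappa-1)\le4\kappa+1$. Combining the last two inequalities gives $a(14\kappa-9)\le12\kappa-7$.

*The second bound.* Fix $d\ge2$. Place $n=d^d$ devices, each with $E_i=1$, at the leaves of a complete $d$-ary tree of depth $d$, and identify each subtree with its set of leaves. List as $C_1,\dots,C_J$ all non-empty unions of sibling subtrees, so that $J\le n2^d$. With $M=4n^2$, define

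$$g_i(v)=\sum_{j:\,i\in C_j}M^{-j}\min\{v,M^{2j}\}.$$

Here $\eta_i\le1$ and $\bar p_i/b_i\ge M^{-J}$, so the spread is at most $\kappa_d=M^{n2^d}$. For every $j$, bounding the terms with index below and above $j$ by geometric series gives

$$g_i(v)\le\mathbf 1\{i\in C_j\}M^{-j}v+2M^{j-1}+2M^{-j-1}v.\tag{A.8}$$

We build a reference against a given $\alpha$-competitive policy. We maintain a current set, initially the union of the $d$ subtrees below the root. Suppose that it is $C_j$, made up of $r\ge2$ sibling subtrees with $q$ leaves each. We request $M^j$ for a time $qM^{-2j}$. Any one of these subtrees, if full, can fulfil the request by draining each of its devices at rate $M^{2j}/q$.

Let $y_i\le1$ be the amount that the policy drains from device $i$ during this request. Integrating (A.8), summing over $i$ and multiplying by $M^j$ gives

$$\sum_{i\in C_j}y_i\ge\frac q\alpha-\frac{2nq}{M}-\frac{2n}{M}\ge q\Big(\frac1\alpha-\frac1n\Big).$$

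The policy's mean cumulative drain over the current set thus rises by at least $(1/\alpha-1/n)/r$. We then discard the subtree with the smallest mean cumulative drain, which does not lower the mean over the current set. When one subtree remains, we regard it as the union of its $d$ children. We continue until a single leaf is left.

The discarded subtrees are disjoint, and each can serve the request after which it was discarded. The reference and all its truncations are therefore feasible. By causality, the policy behaves on this fixed reference as it did during the construction.

The last leaf has drain at most $1$. Summing over the $d$ levels of the tree gives

$$d\Big(\frac1\alpha-\frac1n\Big)\sum_{r=2}^d\frac1r\le1.$$

Hence $\alpha^*(\kappa_d)\ge(1-o(1))\,d\ln d$. Also $\ln\ln\kappa_{d+1}=(1+o(1))\,d\ln d$. Since $\alpha^*$ is non-decreasing, the claim follows by choosing $d$ with $\kappa_d\le\kappa<\kappa_{d+1}$. ∎

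### G. Proof of Theorem III.9

For large $\kappa$, taking $N=\lceil\ln\ln\kappa\rceil$ in (3) gives $\alpha^*(\kappa)\le\ln\ln\kappa+O(\ln\ln\ln\kappa)$. With Lemma III.8 this proves the limit, and hence the two-sided estimate for all $\kappa$ above some $\kappa_0$.

On $[1,\kappa_0]$, Lemmas III.7 and III.8 give

$$\frac{2(\kappa-1)}{12\kappa-7}\le\alpha^*(\kappa)-1\le\kappa-1.$$

Both bounds are within constant factors of $\ln(1+\ln\kappa)$ on that interval. ∎

## References

[1] M. Evans, D. Angeli and S. H. Tindemans, "Robustly maximal utilisation of energy-constrained distributed resources," arXiv:1710.06302.

[2] P. Nash and R. Weber, "A simple optimizing model for reservoir control," technical report, University of Cambridge.

[3] J. Cruise and S. Zachary, "Optimal scheduling of energy storage resources," arXiv:1808.05901.

[4] M. P. Evans, S. H. Tindemans and D. Angeli, "Minimising unserved energy using heterogeneous storage units," arXiv:1807.09044.

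[5] M. P. Evans, S. H. Tindemans and D. Angeli, "A graphical measure of aggregate flexibility for energy-constrained distributed resources," arXiv:1805.09315.

[6] S. Zachary, S. Tindemans, M. Evans, J. Cruise and D. Angeli, "Scheduling of energy storage," arXiv:2006.16979.

[7] M. P. Evans, S. H. Tindemans and D. Angeli, "Flexibility framework with recovery guarantees for aggregated energy storage devices," arXiv:2110.08549.

[8] D. Angeli, Z. Dong and G. Strbac, "On optimal coordinated dispatch for heterogeneous storage fleets with partial availability," arXiv:2203.08659.

[9] L. Benini, D. Bruni, A. Macii, E. Macii and M. Poncino, "Discharge current steering for battery lifetime optimization," *IEEE Trans. Computers*, vol. 52, pp. 985–995, 2003.

[10] J. D. Rios-Peñaloza, M. Prodanovic and J. Roldán-Pérez, "Optimal power sharing for hybrid energy storage systems based on Karush-Kuhn-Tucker conditions," arXiv:2609.31100.

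[11] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin and O. Waarts, "On-line routing of virtual circuits with applications to load balancing and machine scheduling," *J. ACM*, vol. 44, 1997.

[12] M. Langberg and L. J. Schulman, "Universal ε-approximators for integrals," in *Proc. ACM-SIAM SODA*, 2010.

[13] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, vol. 32, 1985.

[14] Y. Azar, J. Naor and R. Rom, "The competitiveness of on-line assignments," *J. Algorithms*, vol. 18, 1995.
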